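# A necessary and sufficient condition for the convergence of iterated averages of a nonexpansive mapping in Hilbert spaces, with extensions to semigroups

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\mu_0,\mu_1,\dots$ be arbitrary probability measures on the nonnegative integers. We consider the iteration $x_{n+1}=\sum_k\mu_n(k)T^kx_n$, where $T$ is a nonexpansive self-mapping of a closed convex subset of a real Hilbert space and has a fixed point. We prove that it converges weakly to a fixed point for every such $T$, from every starting point and index, if and only if it does so for the rotations of the plane. Equivalently, $\sum_n(1-|\hat\mu_n(\theta)|)=\infty$ at every nonzero frequency $\theta$. For odd mappings the convergence is strong, which answers in Hilbert spaces a question of Bartz, Bauschke and Gao.

The same conclusions hold for one-parameter semigroups if the measures satisfy a nondegeneracy condition, or if the semigroup is eventually uniformly continuous on bounded sets. Without either assumption we obtain weak convergence along a subsequence. The method also gives a sharp demiclosedness principle for time averages, which we apply to split equilibrium and fixed point problems.

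**MSC:** Primary 47H09; 47H20; 47J26; secondary 47H25

**Keywords:** Nonexpansive semigroup; Mann iteration; Iterated averages; Demiclosedness principle; Weak and strong convergence

## 1 Introduction

The orbits of a nonexpansive mapping or semigroup need not approach its fixed points, as any rotation of the plane shows. Fixed point algorithms therefore average along an orbit and then restart from the average. In general form, the resulting iteration is

$$x_{n+1}=\int T(t)x_n\,d\mu_n(t), \tag{1}$$

where each $\mu_n$ is a probability measure on the time axis. The basic question is which sequences $\{\mu_n\}$ make (1) converge.

One line of work uses averages of a prescribed algebraic form. In 1967, Opial [17] proved weak convergence for a fixed convex combination of $I$ and $T$. In 1971, Kirk [15] iterated a fixed combination of finitely many powers of $T$. In 1979, Reich [18] treated $(1-\alpha_n)I+\alpha_nT$ under Groetsch's condition $\sum\alpha_n(1-\alpha_n)=\infty$ [14]. In 1991, Schu [20] studied the steps $(1-\alpha_n)I+\alpha_nT^n$.

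A second line starts from Baillon's nonlinear ergodic theorem [3] and its extensions [9, 19]. In 1997, Shimizu and Takahashi [21] used the fact that long Cesàro means are approximate fixed points. In 2000, Atsushiba, Shioji and Takahashi [2] studied Mann iterations built from asymptotically invariant means. In 2020, Arfat et al. [1] inserted Cesàro means of two semigroups into the split extragradient method of Dinh et al. [12].

All of these convergence proofs show that $x_n-T(t)x_n\to0$ and then apply the demiclosedness principle. General averages do not supply this estimate directly. For the step $\frac12(I+T^{k_n})$, the usual argument controls only $x_n-T^{k_n}x_n$, and the exponent changes with $n$.

Rotations give an obvious necessary condition for convergence from every starting index:

$$\sum_n\bigl(1-|\hat\mu_n(\theta)|\bigr)=\infty\quad\text{for every nonzero frequency }\theta. \tag{2}$$

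For linear contractions, unitary dilation and the spectral theorem show that (2) is sufficient; compare [7]. We prove that it is sufficient for every nonexpansive mapping with a fixed point, with no further restriction on the measures. To our knowledge, this has not been shown before. For one-parameter semigroups, (2) always gives weak convergence along a subsequence. It gives weak convergence of the whole sequence under either of the conditions (C2) and (C3) of Sect. 3.

Weak convergence cannot be improved in general [6, 13]. For odd mappings, Baillon, Bruck and Reich [4] obtained strong convergence of Mann's iteration with a constant parameter. In 2025, Bartz, Bauschke and Gao [5] proved strong convergence for linear mappings under Groetsch's condition and asked whether oddness suffices. We show that, in Hilbert spaces, it suffices for every iteration (1) of a single mapping that satisfies (2).

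Our proof replaces approximate fixed points by approximately periodic points. On their orbits the semigroup is almost affine, so the iteration started from such a point can be analyzed spectrally. These auxiliary iterations then serve as comparison sequences for $\{x_n\}$. The affine behavior of recurrent orbits goes back to Dafermos and Slemrod [11]. Our comparison inequalities are related to that of Kobayashi [16] and to the random walk method of [10].

Section 2 fixes the notation. Section 3 contains the weak convergence theorem, the demiclosedness principle and the application to split problems. Section 4 treats strong convergence, and Sect. 5 gives examples.

## 2 Preliminaries

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. We write $\to$ for strong and $\rightharpoonup$ for weak convergence. The time set $\mathbb G$ is either $\mathbb N=\{0,1,\dots\}$ or $[0,\infty)$. The corresponding frequency set $\Theta$ is $(-\pi,\pi]$ or $\mathbb R$.

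A *nonexpansive semigroup* is a family $\mathcal T=\{T(t):t\in\mathbb G\}$ of nonexpansive self-mappings of $C$ such that $T(0)=I$, $T(s+t)=T(s)T(t)$, and each orbit $t\mapsto T(t)x$ is continuous. For $\mathbb G=\mathbb N$ it consists of the powers of one mapping. We always assume that the set $F=\operatorname{Fix}(\mathcal T)$ of common fixed points is nonempty. This set is closed and convex.

For a Borel probability measure $\mu$ on $\mathbb G$, put

$$T_\mu x=\int T(t)x\,d\mu(t),\qquad \hat\mu(\theta)=\int e^{it\theta}\,d\mu(t).$$

The mapping $T_\mu:C\to C$ is nonexpansive and fixes every point of $F$. If $\tau,\tau'$ are independent with law $\mu$, we define the *dispersion* of $\mu$ by

$$d(\mu)=\mathbb E\min\{1,(\tau-\tau')^2\}.$$

Then

$$1-|\hat\mu(\theta)|^2=\mathbb E\bigl[1-\cos(\theta(\tau-\tau'))\bigr],\qquad 1-|\hat\mu(1)|\le 2d(\mu). \tag{3}$$

For a bounded random vector $Y$ with independent copy $Y'$, we write $\operatorname{Var}Y=\mathbb E\|Y-\mathbb EY\|^2=\frac12\mathbb E\|Y-Y'\|^2$. Part (ii) of the next lemma is Zarantonello's inequality [23].

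**Lemma 2.1** *Let $Y$ be a bounded random vector in $C$. Then:*

- (i) $\mathbb E\|Y-x\|^2=\|\mathbb EY-x\|^2+\operatorname{Var}Y$ *for all* $x\in H$;
- (ii) $\|T(t)(\mathbb EY)-\mathbb E\,T(t)Y\|^2\le\operatorname{Var}Y-\operatorname{Var}(T(t)Y)$.

*Proof* Part (i) follows by expanding the square. For (ii), apply (i) to $T(t)Y$ with $x=T(t)(\mathbb EY)$ and use nonexpansiveness. □

We measure how far a point is from being periodic by

$$\operatorname{rec}(x)=\inf\{\|T(h)x-x\|:h\in\mathbb G,\ h\ge1\}.$$

**Lemma 2.2** *Let $x,y\in C$ and $t\in\mathbb G$. Then:*

- (i) $\operatorname{rec}(T(t)x)\le\operatorname{rec}(x)$ *and* $|\operatorname{rec}(x)-\operatorname{rec}(y)|\le2\|x-y\|$;
- (ii) *for all* $u,u'\in F\cup\{T(s)x:s\in\mathbb G\}$,
$$\|u-u'\|\le\|T(t)u-T(t)u'\|+2\lceil t\rceil\operatorname{rec}(x).$$

*Proof* Part (i) is immediate. For (ii), take $h\ge1$ in $\mathbb G$ and put $k=\lceil t\rceil$. The mapping $T(kh)$ moves each of $u,u'$ by at most $k\|T(h)x-x\|$. Since $kh\ge t$, we also have $\|T(kh)u-T(kh)u'\|\le\|T(t)u-T(t)u'\|$. Apply the triangle inequality and take the infimum over $h$. □

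**Lemma 2.3** ([17]) *Let $\Gamma\subset H$ be nonempty. Suppose that $\lim\|x_n-q\|$ exists for every $q\in\Gamma$ and that every weak cluster point of $\{x_n\}$ lies in $\Gamma$. Then $\{x_n\}$ converges weakly to a point of $\Gamma$.*

We also use the Herglotz–Bochner theorem: a continuous positive definite function on $\mathbb Z$ or $\mathbb R$ is the Fourier transform of a finite positive measure on $\Theta$.

## 3 Weak convergence results

**Algorithm 3.1** Let $\mu_0,\mu_1,\dots$ be Borel probability measures on $\mathbb G$. Choose $x_0\in C$ and put

$$x_{n+1}=T_{\mu_n}x_n,\qquad n\ge0.$$

Write $d_n=d(\mu_n)$. Let $\tau_n,\tau_n'$ $(n\ge0)$ be independent random variables, with $\tau_n$ and $\tau_n'$ of law $\mu_n$. We consider the following conditions.

- (C1) $\sum_n(1-|\hat\mu_n(\theta)|)=\infty$ for every $\theta\in\Theta\setminus\{0\}$.
- (C2) There is a constant $K$ such that $\mathbb P(\tau_n\ne\tau_n')\le Kd_n$ for all $n$.
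- (C3) $\mathbb G=[0,\infty)$, and there is $t_0\ge0$ such that $T(t_0+h)x\to T(t_0)x$ as $h\downarrow0$, uniformly on bounded subsets of $C$.

Condition (C2) holds automatically, with $K=1$, when $\mathbb G=\mathbb N$. It also holds when $\inf d_n>0$. Condition (C3) holds in finite dimensions, for projected flows of Lipschitz monotone operators, and for subgradient flows (by the smoothing effect [8]).

The first lemma shows that averaging produces approximately periodic points.

**Lemma 3.1** *For every probability measure $\mu$ on $\mathbb G$, every $x\in C$ and every $q\in F$,*

$$d(\mu)\operatorname{rec}(T_\mu x)^2\le49\bigl(\|x-q\|^2-\|T_\mu x-q\|^2\bigr).$$

*Proof* Assume that $d(\mu)>0$. Put $x'=T_\mu x$ and $V=\int\|T(t)x-x'\|^2d\mu(t)$. By Lemma 2.1(i), $V\le\|x-q\|^2-\|x'-q\|^2$. Let $\varepsilon=(V/d(\mu))^{1/2}$. The function

$$(t,t')\mapsto\|T(t)x-x'\|^2+\|T(t')x-x'\|^2-2\varepsilon^2\min\{1,(t-t')^2\}$$

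has mean zero under $\mu\otimes\mu$ and is nonnegative on the diagonal. The complement of the diagonal has positive measure, so the function is nonpositive at some pair $t<t'$. With $z=T(t)x$ and $h=t'-t$, this gives

$$\|z-x'\|\le\sqrt2\,\varepsilon,\qquad\|T(h)z-z\|\le2\varepsilon\min\{1,h\}.$$

For $k=\lceil1/h\rceil$ we have $kh\ge1$ and $k\min\{1,h\}\le2$. Hence $\operatorname{rec}(z)\le\|T(kh)z-z\|\le4\varepsilon$. Lemma 2.2(i) now gives $\operatorname{rec}(x')\le7\varepsilon$. □

The next lemma is the main tool. It attaches a fixed point and a spectral measure to an approximately periodic sequence, and uses them to bound every nonlinear product of averages.

**Lemma 3.2** *Suppose that $0\in F$. Let $z_j\in C$ satisfy $\|z_j\|\le b$, $\operatorname{rec}(z_j)\to0$ and $z_j\rightharpoonup w$. Fix $v\in C$, $\eta>0$ and $\lambda\in(0,1]$. Then there exist $y\in C$, $q\in F$ and a finite positive measure $\sigma$ on $\Theta\setminus\{0\}$ such that*

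$$\langle v,y\rangle\ge\langle v,w\rangle-\eta \tag{4}$$

*and, for all $x\in C$ and all probability measures $\nu_1,\dots,\nu_k$ on $\mathbb G$,*

$$\|T_{\nu_k}\cdots T_{\nu_1}x-q\|\le\bigl(\|x\|^2-2\lambda\langle x,y\rangle+\lambda^2b^2\bigr)^{1/2}+\|\hat\nu_1\cdots\hat\nu_k\|_{L^2(\sigma)}. \tag{5}$$

*Proof* If $\mathbb G=\mathbb N$, let $\kappa=\delta_0$. Otherwise let $\kappa$ be the uniform probability on $[0,a]$. Here $a>0$ is chosen so small that $\omega=\sup_{s\le a}\|T(s)v-v\|$ satisfies $(b+\|v\|)\omega+\omega^2/2\le\eta$. Define

$$u_j(t)=\int T(t+s)z_j\,d\kappa(s),\qquad u_j[\nu]=\int u_j(t)\,d\nu(t),$$

where $\nu$ is a finite signed measure on $\mathbb G$.

The functions $u_j$ are bounded by $b$. In continuous time they are also $(2b/a)$-Lipschitz. By a diagonal argument we may pass to a subsequence along which $u_j(t)\rightharpoonup u(t)$ and $\langle u_j(t),u_j(t')\rangle$ converges, for all $t,t'$. By dominated convergence, $u_j[\nu]\rightharpoonup u[\nu]:=\int u\,d\nu$. Put $y=u(0)$.

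*Step 1. Proof of (4).*

In discrete time $y=w$. In continuous time, for $s\le a$,

$$\|T(s)z_j-v\|\le\|z_j-v\|+\omega.$$

By Lemma 2.2(ii), $\|T(s)z_j\|-\|z_j\|\to0$ uniformly for $s\le a$. Squaring the displayed inequality therefore gives $\langle T(s)z_j,v\rangle\ge\langle z_j,v\rangle-\eta-o(1)$. Integrate with respect to $\kappa$ and let $j\to\infty$.

*Step 2. The averages act asymptotically linearly.*

Let $O_j=\{0\}\cup\{T(s)z_j:s\in\mathbb G\}$. By Lemma 2.2(ii),

$$0\le\|z-z'\|^2-\|T(t)z-T(t)z'\|^2\le8b\lceil t\rceil\operatorname{rec}(z_j),\qquad z,z'\in O_j. \tag{6}$$

Let $\nu$ be a probability measure. Let $Y$ equal $0$ with probability $1-\lambda$, and otherwise equal $T(s)z_j$ with $s$ of law $\kappa*\nu$. Lemma 2.1(ii) and (6) give

$$\bigl\|T(t)(\lambda u_j[\nu])-\lambda u_j[\nu*\delta_t]\bigr\|^2\le4b\lceil t\rceil\operatorname{rec}(z_j)\to0. \tag{7}$$

The left side is also at most $4b^2$. Dominated convergence in $t$, nonexpansiveness and induction on $k$ now yield

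$$T_{\nu_k}\cdots T_{\nu_1}(\lambda u_j(0))-\lambda u_j[\nu_1*\dots*\nu_k]\to0. \tag{8}$$

*Step 3. Construction of $\sigma$ and $q$.*

Since $0\in O_j$, polarization in (6) shows that, for fixed $h$, $\langle T(h)z,T(h)z'\rangle-\langle z,z'\rangle\to0$ uniformly over $z,z'\in O_j$. Hence $\lim_j\langle u_j(t),u_j(t')\rangle$ depends only on $t-t'$. As a function of $t-t'$ it is continuous and positive definite. It is therefore the Fourier transform of a finite positive measure $\sigma_0$ on $\Theta$. For every finite signed measure $\nu$ we obtain

$$\|u[\nu]\|\le\lim_j\|u_j[\nu]\|=\|\hat\nu\|_{L^2(\sigma_0)}. \tag{9}$$

Let $\beta_L$ be the uniform probability on $\mathbb G\cap[0,L]$. As $L\to\infty$, $\hat\beta_L$ tends pointwise and boundedly to the indicator function of $\{0\}$. By (9), $\lambda u[\beta_L]$ converges strongly to some $q\in C$. Let $\sigma$ be the restriction of $\sigma_0$ to $\Theta\setminus\{0\}$. Applying (9) to $\nu-\beta_L$ and letting $L\to\infty$, we get

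$$\|\lambda u[\nu]-q\|\le\|\hat\nu\|_{L^2(\sigma)}\quad\text{for every probability measure }\nu. \tag{10}$$

*Step 4. The point $q$ lies in $F$.*

By (7),

$$\|T(t)q-\lambda u_j[\beta_L*\delta_t]\|\le\|q-\lambda u_j[\beta_L]\|+o(1).$$

By (9), the norms of $u_j[\beta_L*\delta_t]$ and $u_j[\beta_L]$ have the same limit. Squaring and letting $j\to\infty$ gives

$$\|T(t)q\|^2-2\langle T(t)q,\lambda u[\beta_L*\delta_t]\rangle\le\|q\|^2-2\langle q,\lambda u[\beta_L]\rangle.$$

By (10), both $\lambda u[\beta_L*\delta_t]$ and $\lambda u[\beta_L]$ tend to $q$ as $L\to\infty$. Thus $\|T(t)q-q\|^2\le0$.

*Step 5. Proof of (5).*

Put $\nu=\nu_1*\dots*\nu_k$. By weak lower semicontinuity of the norm, (8) and nonexpansiveness,

$$\|T_{\nu_k}\cdots T_{\nu_1}x-\lambda u[\nu]\|^2\le\limsup_j\|x-\lambda u_j(0)\|^2\le\|x\|^2-2\lambda\langle x,y\rangle+\lambda^2b^2.$$

Together with (10), this proves (5). □

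**Theorem 3.1** *Let $\{x_n\}$ be generated by Algorithm 3.1, and assume (C1). Then there is $p\in F$ with the following properties.*

- (i) *There is a set $J\subset\mathbb N$ with $\sum_{n\notin J}d_n<\infty$ and $\sum_{n\in J}d_n=\infty$ such that $x_{n+1}\rightharpoonup p$ as $n\to\infty$ in $J$.*
- (ii) *If (C2) or (C3) also holds, then $x_n\rightharpoonup p$.*

*Conversely, if (C1) fails, then for some semigroup of plane rotations and some starting point and index, the iterates stay at a positive distance from the fixed point set.*

*Proof* We divide the proof into five steps.

*Step 1. Choice of $p$.*

For $q\in F$, the sequence $\|x_n-q\|$ is nonincreasing. Its limit $\ell(q)$ is a convex, continuous and coercive function on $F$, so it attains its minimum at some $p$. Put

$$r=\ell(p),\qquad b=\|x_0-p\|,\qquad e_m=b\bigl(\|x_m-p\|^2-r^2\bigr)^{1/2}.$$

Then $e_m\to0$, and all the points $T(t)x_n$ lie in $C_b=\{x\in C:\|x-p\|\le b\}$.

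*Step 2. If $z_j\in C_b$, $\operatorname{rec}(z_j)\to0$ and $z_j\rightharpoonup w$, then*

$$\langle x_m-p,w-p\rangle\le e_m\quad\text{for every }m. \tag{11}$$

Translate so that $p=0$, and apply Lemma 3.2 with $v=x_m$. In (5), take $x=x_m$ and the measures $\mu_m,\dots,\mu_{N-1}$. By (C1), the product of their Fourier transforms tends to $0$ at every $\theta\ne0$ as $N\to\infty$. The last term of (5) therefore tends to $0$ by dominated convergence. Using (4) and the minimality of $p$, we obtain

$$r^2\le\ell(q)^2\le\|x_m\|^2-2\lambda\langle x_m,w\rangle+2\lambda\eta+\lambda^2b^2.$$

Since $\eta>0$ is arbitrary,

$$\langle x_m,w\rangle\le\frac{\|x_m\|^2-r^2}{2\lambda}+\frac{\lambda b^2}{2}\qquad(0<\lambda\le1).$$

Because $\|x_m\|^2-r^2\le b^2$, the infimum of the right side over $\lambda$ is $e_m$.

*Step 3. Proof of (i).*

Suppose that $\operatorname{rec}(x_{n_j})\to0$ and $x_{n_j}\rightharpoonup w$. Taking $m=n_j\to\infty$ in (11) gives $\|w-p\|^2\le0$. Consequently,

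$$\text{every subsequence of }\{x_n\}\text{ along which }\operatorname{rec}(x_n)\to0\text{ converges weakly to }p. \tag{12}$$

By (3), (C1) and Lemma 3.1,

$$\sum_nd_n=\infty,\qquad\sum_nd_n\operatorname{rec}(x_{n+1})^2\le49b^2. \tag{13}$$

Choose positive numbers $\varepsilon_n\to0$ with $\sum_nd_n\operatorname{rec}(x_{n+1})^2/\varepsilon_n^2<\infty$. By (12) and (13), the set $J=\{n:\operatorname{rec}(x_{n+1})\le\varepsilon_n\}$ has the properties in (i).

*Step 4. Under (C2) or (C3), $\operatorname{rec}(x_n)\to0$.*

By (12), this will prove (ii). Fix $\delta>0$. For large $n$, let $k$ be the largest index with $\sum_{j=k}^{n-1}d_j\ge\delta$. By (13), $k\to\infty$ as $n\to\infty$. Moreover, some $i$ with $k\le i<n$ satisfies

$$\operatorname{rec}(x_{i+1})^2\le\frac1\delta\sum_{j\ge k}d_j\operatorname{rec}(x_{j+1})^2.$$

Put $z=x_{i+1}$. Then $\operatorname{rec}(z)\to0$ as $n\to\infty$, and $\sum_{j=i+1}^{n-1}d_j<\delta$ by the choice of $k$. Let

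$$S=\sum_{j=i+1}^{n-1}\tau_j,\qquad S'=\sum_{j=i+1}^{n-1}\tau'_j.$$

We compare $x_n$ with the orbit of $z$. For $x\in C_b$, put $\phi(x,s)=\|x-T(s)z\|$ if $s\ge0$, and $\phi(x,s)=2b$ if $s<0$. This function is convex in $x$, is at most $2b$, and satisfies $\phi(T(t)x,s)\le\phi(x,s-t)$. Hence $\phi(x_{j+1},s)\le\mathbb E\,\phi(x_j,s-\tau_j)$. Iterating gives

$$\|x_n-T(s)z\|\le\mathbb E\,\phi(z,s-S),\qquad s\in\mathbb G.$$

By Lemma 2.2(i),

$$\operatorname{rec}(x_n)\le\operatorname{rec}(z)+2\,\mathbb E\,\phi(z,s-S). \tag{14}$$

Assume (C2). Then $\mathbb P(S\ne S')\le K\delta$. By Fubini's theorem, some $s\in\mathbb G$ satisfies $\mathbb P(S\ne s)\le K\delta$. Since $\phi(z,0)=0$, (14) gives $\limsup_n\operatorname{rec}(x_n)\le4bK\delta$. Let $\delta\to0$.

Assume instead (C3). For $0<L\le1$, put

$$\omega(L)=\sup\{\|T(t_0+h)x-T(t_0)x\|:x\in C_b,\ 0\le h\le L\}.$$

Lemma 2.2(ii) gives $\phi(z,h)\le\omega(L)+2\lceil t_0\rceil\operatorname{rec}(z)$ for $0\le h\le L$. The variables $\Delta_j=\tau_j-\tau_j'$ are independent and symmetric. Truncating them at $1$ and applying Chebyshev's inequality, we get

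$$\mathbb P\bigl(|S-S'|>L/2\bigr)\le\sum_{j=i+1}^{n-1}\Bigl(\mathbb P(|\Delta_j|>1)+\frac4{L^2}\mathbb E\bigl[\Delta_j^2\mathbf 1_{|\Delta_j|\le1}\bigr]\Bigr)\le\frac{4\delta}{L^2}.$$

Thus some $c\ge0$ satisfies $\mathbb P(|S-c|>L/2)\le4\delta/L^2$. Taking $s=c+L/2$ in (14) gives

$$\limsup_n\operatorname{rec}(x_n)\le2\omega(L)+16b\delta/L^2.$$

Let $\delta\to0$ and then $L\to0$.

*Step 5. The converse.*

Suppose that the series in (C1) converges at some $\theta\ne0$. Then $\prod_{n\ge m}|\hat\mu_n(\theta)|>0$ for some $m$. On $\mathbb C\cong\mathbb R^2$, take $T(t)z=e^{it\theta}z$, whose only common fixed point is $0$. Starting from $x_m=1$, we have $|x_N|=\prod_{n=m}^{N-1}|\hat\mu_n(\theta)|$, which is bounded away from $0$. □

Condition (C2) is automatic in discrete time, and (C1) is unaffected by removing finitely many terms. For a single mapping we therefore obtain a complete characterization.

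**Corollary 3.1** *For probability measures $\mu_n$ on $\mathbb N$, the following statements are equivalent.*

- (i) *For every nonexpansive self-mapping $T$ of a closed convex subset of a Hilbert space with $\operatorname{Fix}(T)\ne\emptyset$, the iteration $x_{n+1}=\sum_k\mu_n(k)T^kx_n$ converges weakly to a fixed point, from every starting point and index.*
- (ii) *The same holds for every rotation of the plane.*
- (iii) $\sum_n(1-|\hat\mu_n(\theta)|)=\infty$ *for every* $\theta\in(0,\pi]$.

Lemma 3.2 also applies to sequences produced by other algorithms. The next result requires neither (C2) nor (C3).

**Theorem 3.2** *Suppose that the probability measures $\mu_n$ on $\mathbb G$ satisfy*

$$\liminf_n|1-\hat\mu_n(\theta)|>0\quad\text{for every }\theta\in\Theta\setminus\{0\}. \tag{15}$$

*If $z_n\in C$, $z_n\rightharpoonup w$ and $z_n-T_{\mu_n}z_n\to0$, then $w\in F$. Conversely, (15) is necessary for this implication to hold for all nonexpansive semigroups along all subsequences of $\{\mu_n\}$.*

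*Proof* Put $\nu_n=\frac12(\delta_0+\mu_n)$. Then $z_n-T_{\nu_n}z_n\to0$. Since $|\hat\nu_n|^2\le1-\frac14|1-\hat\mu_n|^2$, the function $g=\limsup_n|\hat\nu_n|$ satisfies $g(\theta)<1$ for $\theta\ne0$. By (3), $\liminf d(\nu_n)>0$. Lemmas 3.1 and 2.2(i) now give $\operatorname{rec}(z_n)\to0$.

Translate so that the metric projection of $w$ onto $F$ is $0$. Pass to a subsequence with $\|z_n\|\to r$, and let $b=\sup\|z_n\|$. Apply Lemma 3.2 with $v=w$. In (5), take $x=z_n$ and $k$ copies of $\nu_n$. For fixed $k$ we have $T_{\nu_n}^kz_n-z_n\to0$, and the reverse Fatou lemma gives

$$\limsup_n\int|\hat\nu_n|^{2k}d\sigma\le\int g^{2k}d\sigma.$$

The right side tends to $0$ as $k\to\infty$. Letting $n\to\infty$ and then $k\to\infty$ in (5), we obtain

$$r^2-2\langle w,q\rangle+\|q\|^2\le r^2-2\lambda\langle w,y\rangle+\lambda^2b^2.$$

The projection inequality gives $\langle w,q\rangle\le0$. With (4), it follows that $\|w\|^2\le\eta+\lambda b^2/2$. Since $\eta$ and $\lambda$ are arbitrary, $w=0\in F$.

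Conversely, if $\hat\mu_{n_j}(\theta)\to1$ for some $\theta\ne0$, take $T(t)z=e^{it\theta}z$ and the constant sequence $1$. □

We apply this to split problems. Call a sequence of mappings $W_n$ *regular for a set* $\Omega$ if:

- (R1) $\|W_nx-q\|\le\|x-q\|$ for all $x$ in the domain and all $q\in\Omega$;
- (R2) whenever $n_j\to\infty$, $u_j\rightharpoonup w$ and $\|u_j-q\|^2-\|W_{n_j}u_j-q\|^2\to0$ for some $q\in\Omega$, we have $W_{n_j}u_j-u_j\to0$ and $w\in\Omega$.

These are the standard properties of the extragradient and resolvent steps used in [1, 12], with $\Omega$ the corresponding set of equilibria.

**Corollary 3.2** *Let $\mathcal T$ and $\mathcal S$ be nonexpansive semigroups on closed convex subsets $C$ and $Q$ of Hilbert spaces $H_1$ and $H_2$, and let $A:H_1\to H_2$ be bounded and linear. Let $E_n:C\to C$ and $R_n:H_2\to Q$ be regular for $\Omega_1$ and $\Omega_2$, respectively. Suppose that*

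$$\Gamma=\{q\in\Omega_1\cap\operatorname{Fix}(\mathcal T):Aq\in\Omega_2\cap\operatorname{Fix}(\mathcal S)\}\ne\emptyset.$$

*Let $0<\inf\alpha_n\le\sup\alpha_n<1$ and $0<\xi\|A\|^2<1$, and let the probability measures $\{\mu_n\}$ and $\{\nu_n\}$ both satisfy (15). Then, for every $x_0\in C$, the sequence $\{x_n\}$ defined by*

$$z_n=E_nx_n,\qquad v_n=(1-\alpha_n)z_n+\alpha_nT_{\mu_n}z_n,\qquad u_n=R_nAv_n,$$

$$x_{n+1}=P_C\bigl(v_n+\xi A^*(S_{\nu_n}u_n-Av_n)\bigr)$$

*converges weakly to a point of $\Gamma$.*

*Proof* Let $q\in\Gamma$. Expanding the squares gives

$$\begin{aligned}\|x_n-q\|^2-\|x_{n+1}-q\|^2\ge{}&\bigl(\|x_n-q\|^2-\|z_n-q\|^2\bigr)+\alpha_n(1-\alpha_n)\|T_{\mu_n}z_n-z_n\|^2\\&+\xi\bigl(\|Av_n-Aq\|^2-\|u_n-Aq\|^2\bigr)\\&+\xi(1-\xi\|A\|^2)\|S_{\nu_n}u_n-Av_n\|^2.\end{aligned}$$

The four terms on the right are nonnegative. Hence $\|x_n-q\|$ converges and each term tends to $0$.

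Consider a subsequence along which $x_n\rightharpoonup w$. By (R2), $z_n-x_n\to0$ and $w\in\Omega_1$. Theorem 3.2 gives $w\in\operatorname{Fix}(\mathcal T)$. Since $v_n-z_n\to0$, we have $Av_n\rightharpoonup Aw$. By (R2) again, $u_n-Av_n\to0$ and $Aw\in\Omega_2$. Then $S_{\nu_n}u_n-u_n\to0$, and Theorem 3.2 gives $Aw\in\operatorname{Fix}(\mathcal S)$. Lemma 2.3 completes the proof. □

## 4 Strong convergence results

We now assume that

$$\|T(t)x+T(t)y\|\le\|x+y\|\quad\text{for all }x,y\in C,\ t\in\mathbb G. \tag{16}$$

This condition was used by Wittmann [22]. It holds when $C=-C$ and each $T(t)$ is odd.

**Theorem 4.1** *Assume (16), (C1), and at least one of (C2) and (C3). Then the sequence generated by Algorithm 3.1 converges strongly to a point of $F$.*

*Proof* By Theorem 3.1 and its proof, $x_n\rightharpoonup p$, $\operatorname{rec}(x_n)\to0$, and (11) holds. By (16), $\|T(t)x\|\le\|x\|$, so $\|x_n\|$ decreases to a limit $R$. It suffices to prove that $R\le\|p\|$. Put

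$$c_m=\limsup_{l\to\infty}\ \sup_{t\in\mathbb G}\ \langle x_m,T(t)x_l\rangle.$$

*Step 1. We have $\limsup_mc_m\le\|p\|R$.*

For fixed $m$, choose $l_j\to\infty$ and $t_j\in\mathbb G$ such that $z_j=T(t_j)x_{l_j}\rightharpoonup w$ and $c_m=\langle x_m,w\rangle$. Then $z_j\in C_b$, $\operatorname{rec}(z_j)\to0$ and $\|w\|\le R$. By (11),

$$c_m\le e_m+\langle x_m-p,p\rangle+\|p\|R.$$

The first two terms tend to $0$ as $m\to\infty$.

*Step 2. A backward comparison.*

Fix $m<M<N$. Write $s^+$ and $s^-$ for the positive and negative parts of $s\in\mathbb G-\mathbb G$, and put

$$h(k,l,s)=\|T(s^+)x_k+T(s^-)x_l\|^2.$$

By (16), $\|T(a)x_k+T(a')x_l\|^2\le h(k,l,a-a')$ for $a,a'\in\mathbb G$. Convexity of the squared norm therefore gives

$$\begin{aligned}h(k,l,s)&\le\mathbb E\,h(k-1,l,s+\tau_{k-1})&&\text{if }s\le0\text{ and }k>m,\\ h(k,l,s)&\le\mathbb E\,h(k,l-1,s-\tau'_{l-1})&&\text{if }s>0\text{ and }l>m.\end{aligned}$$

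Start from the state $(N,N,0)$ and perform the random move indicated by these inequalities until neither applies. There are at most $2(N-m)$ moves, and each uses a variable independent of all those used before. Hence $4\|x_N\|^2=h(N,N,0)$ is at most the expected value of $h$ at the final state. Throughout the process,

$$s=\sum_{i=k}^{N-1}\tau_i-\sum_{i=l}^{N-1}\tau'_i. \tag{17}$$

At the final state, $h=\|x_m+T(|s|)x_j\|^2$ with $j=\max\{k,l\}$. Thus

$$4R^2\le\sup_{l\ge M,\ t\in\mathbb G}\|x_m+T(t)x_l\|^2+4\|x_m\|^2\,\mathbb P(j<M). \tag{18}$$

*Step 3. For fixed $m$ and $M$, $\mathbb P(j<M)\to0$ as $N\to\infty$.*

Put

$$D_N=\sum_{i=M}^{N-1}(\tau_i-\tau_i'),\qquad W=\sum_{i=m}^{M-1}(\tau_i+\tau_i').$$

If $j<M$, each index has passed from $M$ to $M-1$. The first index did so when $s\le0$, so (17) gives $D_N\le W$. The second did so when $s>0$, so $D_N\ge-W$. Hence $j<M$ implies $|D_N|\le W$.

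For $L\ge1$, the Fejér kernel $\int_{-1/L}^{1/L}(1-L|\theta|)\cos(\theta x)\,d\theta$ is nonnegative for all real $x$, and it is at least $1/(2L)$ for $|x|\le L$. Evaluating it at $D_N$ and taking expectations gives

$$\mathbb P(j<M)\le\mathbb P(W>L)+2L\int_{-1/L}^{1/L}\ \prod_{i=M}^{N-1}|\hat\mu_i(\theta)|^2\,d\theta.$$

By (C1), the integral tends to $0$ as $N\to\infty$. Since $W$ is finite and does not depend on $N$, letting $L\to\infty$ proves the claim.

*Step 4. Conclusion.*

Letting $N\to\infty$ and then $M\to\infty$ in (18), we get

$$4R^2\le\|x_m\|^2+R^2+2c_m.$$

Now let $m\to\infty$. Step 1 gives $R^2\le\|p\|R$, so $R\le\|p\|$. Together with $x_n\rightharpoonup p$, this proves that $x_n\to p$. □

**Corollary 4.1** *Let $C=-C$, and let $T:C\to C$ be odd and nonexpansive. Under (C1), the iteration $x_{n+1}=\sum_k\mu_n(k)T^kx_n$ converges strongly to a fixed point. In particular, so does*

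$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nTx_n$$

*whenever $\alpha_n\in[0,1]$ and $\sum_n\alpha_n(1-\alpha_n)=\infty$.*

*Proof* The origin is a fixed point, and (16) and (C2) hold. For the last assertion, (3) gives $1-|\hat\mu_n(\theta)|^2=4\alpha_n(1-\alpha_n)\sin^2(\theta/2)$. □

The last assertion answers, in Hilbert spaces, the question raised in [5, Sect. 3].

## 5 Examples

*Example 5.1* For a single mapping, consider

$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nT^{k_n}x_n.$$

By (3), the criterion of Corollary 3.1 becomes

$$\sum_n\alpha_n(1-\alpha_n)\sin^2(k_n\theta/2)=\infty\quad\text{for every }\theta\in(0,\pi].$$

Take $\alpha_n=\frac12$. The criterion can then fail only if $e^{ik_n\theta}\to1$ for some such $\theta$.

- It holds for $k_n=2^n+1$, because $2k_n-k_{n+1}=1$.
- It holds for $k_n=n^2$. Second differences force $\theta=\pi$, and the odd squares exclude this value.
- It holds when $k_n$ runs through the primes. Irrational $\theta/2\pi$ is excluded by Vinogradov's equidistribution theorem. A rational value would need a denominator that divides all large primes.
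- It fails for the Fibonacci numbers $k_n=F_n$, although consecutive exponents are coprime. Indeed, the golden ratio $\varphi$ satisfies $|F_n\varphi-F_{n+1}|=\varphi^{-n}$, so the series converges at $\theta=2\pi(2-\varphi)$.

*Example 5.2* Suppose that all $\mu_n$ are supported on $\{0,\dots,K\}$, which gives Kirk's iteration with variable coefficients. Let

$$D=\Bigl\{h\in\{1,\dots,K\}:\sum_n\sum_k\mu_n(k)\mu_n(k+h)=\infty\Bigr\}.$$

By (3), the criterion of Corollary 3.1 holds if and only if $D$ is nonempty and $\gcd D=1$.

*Example 5.3* The semigroup step of [1] is

$$x_{n+1}=(1-\alpha_n)x_n+\frac{\alpha_n}{t_n}\int_0^{t_n}T(t)x_n\,dt.$$

For $\alpha_n\in[0,1]$ and $t_n>0$, writing $\operatorname{sinc}x=(\sin x)/x$, we have

$$1-|\hat\mu_n(\theta)|^2=2\alpha_n(1-\alpha_n)\bigl(1-\operatorname{sinc}(t_n\theta)\bigr)+\alpha_n^2\bigl(1-\operatorname{sinc}^2(t_n\theta/2)\bigr).$$

Thus (C1) is equivalent to $\sum_n\alpha_n\min\{1,t_n^2\}=\infty$, and (C2) holds if $\inf t_n>0$.

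In [1] the windows are printed as tending to $0$, whereas the proof uses windows tending to infinity. The printed condition alone is insufficient, as $t_n=1/(n+1)$ and a rotation show. Long windows are not needed either: uniform measures on $[0,t_n]$ satisfy (15) exactly when $\liminf t_n>0$, and Corollary 3.2 then applies.

## 6 Conclusion

For a single nonexpansive mapping with a fixed point in a Hilbert space, rotations of the plane are the only obstruction to weak convergence of iterated averages. For odd mappings they are also the only obstruction to strong convergence. We have proved the same statements for one-parameter semigroups under (C2) or (C3). When both conditions fail, we have obtained only the subsequential convergence of Theorem 3.1(i), and we do not know whether the whole sequence must converge weakly.
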